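\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,parskip}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\sD}{\mathsf{D}}

\title{Three Draws Suffice, but No Objective Does:\\ The Limits of Training Perturbed Language Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A perturbed language model displaces its prefix at random before predicting, so its next-token law is an integral that has to be simulated. We determine what can be learned from $K$ latent draws per training token when the perturbation has a bounded effect on the logits. With one draw, consistent estimation is impossible. With two, the sample size must be nearly quadratic in the vocabulary size $V$. With three, an estimator that compares models in pairs learns any finite model class in Hellinger distance, at a rate free of $V$ and without identifiability. Such comparisons are unavoidable: for every fixed $K$, any method that maximizes a score computed separately for each model needs $V^{2-o(1)}$ samples. This covers simulated likelihood, its bias corrections, and all finite-sample scoring rules. For $K\ge3$ we find the minimax rate up to absolute constants. We also show that, for a given total budget, no adaptive choice of the latent variables improves on sampling from the prior in the worst case.
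\end{abstract}

\section{Introduction}\label{sec:intro}

\citet{Cen2026a} propose to learn, jointly with a language model, a random perturbation of its input embeddings. Generating a token from such a model takes one latent draw. Training is harder, because the probability of an observed token is an integral over the latent variable. Their solution is an estimating equation that uses a fixed number of draws from the prior. They show that the estimator approaches the set of roots of the population equation. This leaves open whether the trained model predicts like the true one, and it need not (Proposition~\ref{prop:source}).

The underlying question does not depend on a particular equation. Can a fixed number of latent draws per token replace the marginal likelihood, and at what cost? For language models, a useful answer must allow a very large vocabulary, prefixes that never repeat, and parameters that are not identifiable. We give such an answer, in three parts.

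\begin{itemize}[leftmargin=0.8cm]
\item[(i)] \emph{Three draws are sufficient and necessary.} We construct an estimator whose Hellinger error is bounded independently of the vocabulary size $V$ as soon as $K\ge3$ (Theorem~\ref{thm:upper}). With two draws every estimator needs $V^{2-o(1)}$ samples, and with one draw no sample size is enough (Theorem~\ref{thm:two}).
\item[(ii)] \emph{No training objective achieves this.} Our estimator solves a max--min problem over pairs of models. For any fixed $K$, every procedure that assigns each model its own score and returns the best one needs $V^{2-o(1)}$ samples, even to choose between two models (Theorem~\ref{thm:score}). The score may be biased, non-additive, and tuned to the sample size.
\item[(iii)] \emph{The cost of simulation is determined up to constants.} We find the minimax rate in the sample size, the number of draws, the size of the class, the strength of the perturbation and the degree of non-identifiability (Theorem~\ref{thm:minimax}). With $K$ fixed, over-parameterization slows the Hellinger rate from $n^{-1/2}$ to $n^{-1/4}$.
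\end{itemize}

Table~\ref{tab:summary} summarizes (i) and (ii).

\begin{table}[ht]
\centering
\caption{Worst-case sample size for learning a two-model class to a small constant Hellinger error, as $V\to\infty$ with the strength of the perturbation fixed.}\label{tab:summary}
\begin{tabular}{lccc}
\toprule
 & $K=1$ & $K=2$ & any fixed $K\ge3$\\
\midrule
Best estimator & impossible & $V^{2-o(1)}$ & $O(1)$\\
Best estimator that maximizes an objective & impossible & $V^{2-o(1)}$ & $V^{2-o(1)}$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Works}

\paragraph{Perturbed language models.}
The model comes from \citet{Cen2026a}, who build on the discrete perturbations of \citet{Cen2026b} and, through them, on the pre-additive noise models of \citet{Shen2025}. We retain their idea of contrasting the observed token with the model's own prediction under an independent perturbation. We change the function that is contrasted and the way the contrast is used.

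\paragraph{Estimation by simulation.}
Simulated moments are consistent with a fixed number of draws, provided the moments identify the parameter \citep{McFadden1989}. Simulating the instrument independently of the residual is McFadden's device, and we rely on it. Simulated likelihood, which is the importance-weighted objective of \citet{Burda2016} with the prior as proposal, requires $K\to\infty$ \citep{Lee1995}. Its bias can be reduced \citep{Kristensen2017,Nowozin2018}, or avoided by sampling from the posterior \citep{Hajivassiliou1998,Mendes2026}. These works analyze particular procedures, mostly in a fixed regular model. Our upper bound is uniform over model classes, and our lower bounds apply to all procedures.

\paragraph{Scores and pairwise comparisons.}
\citet{Frongillo2022} show that a loss computed from finitely many model samples has polynomial expectation, which rules out an exact cross-entropy. That result does not limit the accuracy of the losses that remain, or of biased ones. Theorem~\ref{thm:score} does. \citet{Aiyer2026} study a different obstacle to ranking generative models, namely the finiteness of the test sample. Our max--min rule follows $\rho$-estimation \citep{Baraud2017}, which uses exact densities, and median-of-means estimation \citep{Lecue2020}. \citet{Jiang2025} selects among conditional samplers by a tournament, with a number of draws per context that grows with the target accuracy.

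\paragraph{Lower bounds under a simulation budget.}
\citet{Gerber2024} determine the tradeoff between real and simulated samples for testing unconditional distributions. The work closest to Theorem~\ref{thm:minimax} is that of \citet{Song2026}. They find minimax rates for comparing two conditional generators in a kernel distance, allowing adaptive allocation of the draws. Their term $(nK)^{-1/2}$ is the counterpart of our $\sqrt t$, and their binary construction is similar to ours with a single site. In a kernel distance, two draws and a separate score for each model are optimal. The phenomena in Table~\ref{tab:summary} appear only in a strong distance, and to our knowledge they are new. Our proofs also use two established ideas: hiding light symbols among heavy ones \citep{Batu2013}, and moment matching \citep[e.g.,][]{Wu2016}.

\section{Methodology}\label{sec:method}

\textbf{Model}.
We observe independent pairs $(S_i,X_i)$, $i\le n$, of a prefix and its next token, with conditional law $p^*(x|s)$ on a vocabulary of size $V$. Such pairs arise by choosing a random position in each training sequence. For $\gamma=(\theta,\beta)$ and $w\sim\mathcal N(0,I_r)$, put
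\[
P_\gamma(x|s,w)=P_\theta\big(x\,\big|\,s+T_\beta(w|s)\big)>0,\qquad p_\gamma(x|s)=\E_w P_\gamma(x|s,w),
\]
where $s$ also denotes the embedded prefix, $P_\theta$ is the base model and $T_\beta$ is the perturbation network. We impose no architecture. The parameter set $\Gamma$ is finite and $D=\log|\Gamma|$. For instance, $\Gamma$ may consist of all weights of a given precision, so that $D$ is proportional to the number of bits. The problem is \emph{well specified} if $p^*=p_\gamma$ for some $\gamma\in\Gamma$.

For probability vectors let $h^2(p,q)=\sum_x\{\sqrt{p(x)}-\sqrt{q(x)}\}^2$. We measure prediction error by
\[
H^2(p,q)=\E_S\,h^2\big(p(\cdot|S),q(\cdot|S)\big).
\]
We write $H^2(\gamma,\gamma')$ for $H^2(p_\gamma,p_{\gamma'})$. The corresponding distance with the latent variable observed is
\[
\bar H^2(\gamma,\gamma')=\E_{S,w}\,h^2\big(P_\gamma(\cdot|S,w),P_{\gamma'}(\cdot|S,w)\big).
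\]

\textbf{Estimation}.
Let $K\ge3$ and $k=\lfloor(K-1)/2\rfloor$. For an example $(S,X)$, draw $w_0,\dots,w_{2k}$ from the prior and use them for all $\gamma$. Let $\hat p_\gamma$ be the average of $P_\gamma(\cdot|S,w_j)$ over $1\le j\le k$, and let $\check p_\gamma$ be the average over $k<j\le2k$. The \emph{contrast} of $\gamma$ against $\gamma'$ is
\begin{equation}\label{eq:contrast}
\phi(\gamma,\gamma')=a(X)-\sum_x a(x)\,\frac{P_\gamma(x|S,w_0)+P_{\gamma'}(x|S,w_0)}2,
\qquad a(x)=\frac{\hat p_\gamma(x)-\hat p_{\gamma'}(x)}{\check p_\gamma(x)+\check p_{\gamma'}(x)}.
\end{equation}
It changes sign when the two models are exchanged.

\begin{algorithm}[ht]
\caption{Pairwise Contrast Training}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bf Require:} sample $\{(S_i,X_i)\}_{i=1}^n$, number of draws $K\ge3$, odd integer $B\le n$.
\STATE Draw $w_{i0},\dots,w_{i,2k}$ independently from the prior for each example $i$.
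\STATE Form $B$ disjoint blocks of $\lfloor n/B\rfloor$ examples.
\STATE Let $\hat\phi(\gamma,\gamma')$ be the median of the $B$ block averages of \eqref{eq:contrast}.
\STATE {\bf Return:} $\hat\gamma\in\arg\max_{\gamma}\min_{\gamma'}\hat\phi(\gamma,\gamma')$.
\end{algorithmic}
\end{algorithm}

Each of the three groups of draws has its own role. One estimates the difference between the models, one puts that difference on the scale of the token, and one centers the result. If $p_\gamma=p^*$, independence of the groups gives
\[
\E[\phi\mid S]=\frac12\sum_x(p_\gamma-p_{\gamma'})^2(x)\;\E\frac1{(\check p_\gamma+\check p_{\gamma'})(x)}\ \ge\ \frac12h^2(p_\gamma,p_{\gamma'}).
\]
The reciprocal is a biased estimate. However, its bias multiplies a square and, by Jensen's inequality, only enlarges the signal. This relies on the two models sharing one denominator.

\textbf{Competing procedures}.
A \emph{query} at $(s,w)$ returns the vectors $P_\gamma(\cdot|s,w)$ for all $\gamma\in\Gamma$ at once. An estimator sees the sample, may randomize, learns about the networks only through queries, and returns an element of $\Gamma$. We distinguish three classes.
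\begin{itemize}[leftmargin=0.5cm]
\item A \emph{$K$-draw estimator} makes at most $K$ queries for each example, at that example's prefix. It may choose the latent vectors adaptively.
\item An \emph{$N$-query estimator} makes at most $N$ adaptive queries in total, anywhere. This includes quadrature, learned proposals and Markov chain Monte Carlo.
\item A \emph{$K$-draw scoring estimator} samples $w_{ij}$, $j\le K$, from the prior and maximizes a real score $\Phi_\gamma$, breaking ties in a fixed order. The score is an arbitrary function of $\gamma$, the sample, the $w_{ij}$, external randomness, and the outputs $\{P_\gamma(\cdot|S_i,w_{ij})\}_{i,j}$ of model $\gamma$ alone.
\end{itemize}

\section{Theoretical Guarantees}\label{sec:theory}

In this section $\lesssim$ and $\asymp$ hide absolute constants. All proofs are in the appendix.

\begin{assumption}[Strength of the perturbation]\label{ass:kappa}
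$P_\gamma(x|s,w)\le\kappa P_\gamma(x|s,w')$ for all $\gamma,x,s,w,w'$.
\end{assumption}

\begin{assumption}[Latent discrepancy]\label{ass:latent}
For some $\Lambda\ge1$ and $\rho\in[0,2]$, we have $\bar H^2(\gamma,\gamma')\le\Lambda H^2(\gamma,\gamma')+\rho$ for all $\gamma,\gamma'\in\Gamma$.
\end{assumption}

Assumption~\ref{ass:kappa} holds if the perturbation moves each logit within an interval of length $\frac12\log\kappa$. It places no lower bound on token probabilities and no restriction on how different two models may be. Assumption~\ref{ass:latent} is always true with $\rho=2$, so it classifies problems without excluding any. Regular models have $\rho=0$, and then $\Lambda$ plays the role of the ratio of complete-data to observed-data information. An over-parameterized class needs $\rho>0$ when two parameters use the latent variable differently but make the same predictions. Define
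\[
\tau=\frac\kappa K+\frac{\kappa^2}{K^2}.
\]

\begin{theorem}[Three draws suffice]\label{thm:upper}
Let $K\ge3$ and $\alpha\in(0,1)$. Let $B$ be the smallest odd integer at least $8\log(|\Gamma|/\alpha)$, and suppose $n\ge B$. Put $A=\min_\gamma H^2(p^*,p_\gamma)$. With probability at least $1-\alpha$, Algorithm~\ref{alg:main} satisfies the following.
\begin{enumerate}[label=(\roman*)]
\item Under Assumptions~\ref{ass:kappa} and \ref{ass:latent},
\[
H^2(p^*,p_{\hat\gamma})\lesssim\Big(1+\frac\kappa K\Big)A+(1+\tau\Lambda)\frac Bn+\sqrt{\frac{\tau\rho B}n}.
\]
\item If instead every map $w\mapsto\log P_\gamma(x|s,w)$ is $\lambda$-Lipschitz, then
\[
H^2(p^*,p_{\hat\gamma})\lesssim e^{3\lambda^2}\Big(A+\frac Bn+\sqrt{\frac B{nK}}\Big).
\]
\end{enumerate}
\end{theorem}

Neither bound involves $V$ or $r$, and the algorithm does not need to know $\kappa,\Lambda,\rho$ or $\lambda$. Part (ii) covers Lipschitz networks driven by unbounded Gaussian noise. The term $A$ accounts for misspecification, including the discretization of a continuous parameter.

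Define the \emph{minimax error} of a class of estimators as the infimum of those $\varepsilon$ for which some member achieves $H^2(p^*,p_{\hat\gamma})\le\varepsilon$ with probability at least $0.9$ on every well-specified problem with the given $|\Gamma|,\kappa,\Lambda,\rho$.

\begin{theorem}[Minimax rate]\label{thm:minimax}
Let $|\Gamma|\ge2$, $\kappa\ge3$, $\Lambda\ge32$ and $\rho\in[0,2]$. For every $n$ and every $K\ge3$, the minimax error of $K$-draw estimators is of order
\begin{equation}\label{eq:rate}
\min\Big\{1,\ \frac Dn+\min\big(\sqrt t,\ \Lambda t+\sqrt{\rho t}\big)\Big\},\qquad t=\frac{\tau D}n,
\end{equation}
up to absolute constants. For every $n$ and $N\ge1$, the minimax error of $N$-query estimators is of order \eqref{eq:rate} with $t=\kappa D/N$.
\end{theorem}

The term $D/n$ is the rate with exact likelihoods, and the rest is the cost of simulation. Suppose $n\ge D$. If $\rho=0$, the exact-likelihood rate is attained if and only if $K\gtrsim\kappa\min(\Lambda,n/D)$. If $\rho\asymp1$, it takes $K\gtrsim\kappa n/D$, and a fixed $K$ yields only $H\asymp(D/n)^{1/4}$. Below $K=\kappa$, the cost $\tau$ grows quadratically as $K$ decreases. With a small total budget it is therefore optimal to give about $\kappa$ prior draws to each of $N/\kappa$ examples. No posterior sampler improves on that in the worst case.

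Algorithm~\ref{alg:main} is a game between two models, whereas language models are normally trained by optimizing one objective. The next theorem shows that this difference is essential.

\begin{theorem}[No objective suffices]\label{thm:score}
Fix $K\ge1$, $\kappa>1$ and $\zeta\in(0,1)$. There are $c,V_0>0$, depending only on these, such that the following holds for all $V\ge V_0$ and $n\le V^{2-\zeta}$. For every $K$-draw scoring estimator, there is a well-specified problem with $|\Gamma|=2$ that satisfies Assumption~\ref{ass:kappa} and on which
\[
\E H^2(p^*,p_{\hat\gamma})\ge c.
\]
\end{theorem}

On the same problems, Theorem~\ref{thm:upper} with $K=3$ and $\alpha=1/n$ gives $\E H^2\le C_\kappa\sqrt{\log n/n}$ for $n\ge2$. The reason for the gap is that the law of $K$ draws is a polynomial in the hidden token probability. The second difference of a polynomial near a small probability can be reproduced from its values at larger probabilities, using ever less total mass. We use this to cancel the true model's advantage on rare tokens against differences in simulation noise on more probable tokens, where the two models predict identically. Viewed one at a time, the models then look the same.

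\begin{theorem}[Two draws do not suffice]\label{thm:two}
Fix $\kappa>1$.
\begin{enumerate}[label=(\roman*)]
\item For $K=2$, the conclusion of Theorem~\ref{thm:score} holds for every $2$-draw estimator, scoring or not.
\item For $K=1$, it holds for every $1$-draw estimator, with $V=2$ and for every $n$.
\end{enumerate}
\end{theorem}

\section{Consequences for Existing Methods}\label{sec:existing}

Theorem~\ref{thm:score} applies to simulated likelihood, to its jackknife and analytic corrections, to the average complete-data log-likelihood, and to every kernel or energy score. It applies to the objective in Algorithm~1 of \citet{Cen2026a}, whose synthetic tokens are functions of the model's own outputs and external randomness. It also applies to model selection by any estimate of perplexity based on a fixed number of prior draws.

The exponent $2$ in Theorems~\ref{thm:score} and \ref{thm:two} cannot be increased. It is attained by the classical two-draw Brier score \citep[see][]{Frongillo2022}.

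\begin{proposition}[Sharpness]\label{prop:brier}
In a well-specified problem with $|\Gamma|\ge2$, a maximizer of
\[
\sum_i\Big\{2P_\gamma(X_i|S_i,w_{i1})-\sum_xP_\gamma(x|S_i,w_{i1})P_\gamma(x|S_i,w_{i2})\Big\}
\]
satisfies $\E H^2(p^*,p_{\hat\gamma})\lesssim(V^2D/n)^{1/4}$.
\end{proposition}

The method of \citet{Cen2026a} can also be read as an estimating equation, with the synthetic tokens held fixed during differentiation. Its estimating function is
\[
\psi(\gamma)=\sum_{j=1}^K\big\{\nabla_\gamma\log P_\gamma(X|S,w_j)-\nabla_\gamma\log P_\gamma(\tilde X_j|S,w_j)\big\},
\]
where $\tilde X_j\sim p_\gamma(\cdot|S)$ is independent of $w_j$. This has mean zero at the truth, but that does not ensure that it finds the truth.

\begin{proposition}[Failure of the prior-score equation]\label{prop:source}
Let $X\in\{0,1\}$, let $P_\beta(1|w)$ be the logistic function of $1+\beta(w+\epsilon)$, and let $\beta,\beta^*\in[1,2]$. For all sufficiently small $\epsilon\ge0$, the map $\beta\mapsto p_\beta(1)$ is strictly decreasing, and
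\[
\E\psi(\beta)=K\epsilon\,\{p_{\beta^*}(1)-p_\beta(1)\}.
\]
Hence every $\beta$ is a root if $\epsilon=0$, and the mean update points away from $\beta^*$ if $\epsilon>0$.
\end{proposition}

\section{Concluding Remarks}

Three prior draws per token can replace the marginal likelihood of a perturbed language model, with an error that does not depend on the vocabulary. Fewer draws cannot do this, and neither can any objective computed from a fixed number of draws.

The results have limits. The lower bounds are worst-case statements about procedures that treat the networks as black boxes, and the constant in Theorem~\ref{thm:score} deteriorates as $K$ grows. The upper bound concerns a global max--min solution, and we do not show that gradient methods find one. Finally, all errors are measured under the law of the training prefixes. Whether a correctly learned perturbation also extrapolates to other domains is a separate question.

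\appendix

\section{Auxiliary Results and All the Proofs}

Let $\Delta(p,q)=\sum_x(p-q)^2/(p+q)$. We use the standard facts that $h^2\le\Delta\le2h^2$, that total variation distance is at most $h$, that $h^2$ is subadditive over products, and that $\KL\le\chi^2$.

\subsection{Lemmas with proofs}

For the first lemma, fix two models, a prefix and a token. Let $P,Q$ be the two probabilities of this token under the same $w$, with means $p,q$. Let $\check m$ be the denominator of $a$ in \eqref{eq:contrast}, and put
\[
m=p+q,\qquad\delta=\frac{(p-q)^2}m,\qquad\bar\delta=\E\frac{(P-Q)^2}{P+Q},\qquad g=m\,\E\check m^{-1}.
\]
By Jensen's inequality, $\delta\le\bar\delta\le m$ and $g\ge1$. By independence, $\E a=g(p-q)/m$.

\begin{lemma}[Moments of the contrast]\label{lem:moments}
Under Assumption~\ref{ass:kappa}, with $z=8\kappa/k\le32\kappa/K$,
\[
g\le2+z,\qquad m\,\E a^2\le4\delta+2(z+z^2)\bar\delta.
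\]
Under the Lipschitz condition of Theorem~\ref{thm:upper}(ii), $g\le e^{3\lambda^2/2}$ and $m\,\E a^2\le e^{3\lambda^2}(\delta+e^{2\lambda^2}m/k)$.
\end{lemma}

\begin{proof}
By independence,
\[
\E a^2\le\{m\delta+\E(P-Q)^2/k\}\,\E\check m^{-2},\qquad g^2\le m^2\E\check m^{-2}.
\]
Under Assumption~\ref{ass:kappa}, $P+Q\in[l,\kappa l]$ for some $l>0$. Put $u=m/l\ge1$. The multiplicative Chernoff bound gives $\P(\check m\le m/2)\le e^{-u/z}$, so
\[
m^2\E\check m^{-2}\le4+u^2e^{-u/z}\le4+z^2.
\]
Also $\E(P-Q)^2/k\le\kappa l\bar\delta/k=mz\bar\delta/(8u)$. Therefore
\[
m\,\E a^2\le\Big(\delta+\frac{z\bar\delta}{8u}\Big)(4+u^2e^{-u/z})\le(4+z^2)\delta+\frac z8(4+z)\bar\delta,
\]
and the claim follows from $\delta\le\bar\delta$.

In the Lipschitz case, $f=\log(P+Q)$ is $\lambda$-Lipschitz. Gaussian concentration gives $\E e^{t(f-\E f)}\le e^{t^2\lambda^2/2}$ for all real $t$. Hence $e^{\E f}\le m\le e^{\E f+\lambda^2/2}$. It follows that $m^2\E\check m^{-2}\le m^2\E e^{-2f}\le e^{3\lambda^2}$ and $\E(P-Q)^2\le\E e^{2f}\le e^{2\lambda^2}m^2$.
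\end{proof}

The lower bounds use random problems. An \emph{environment} is a random, finitely supported law $\mu$ of an array $(P_\gamma)_{\gamma\in\Gamma}$ of positive probability vectors. We require each entry $P_\gamma(x)$ to vary by at most a factor $\kappa$ on the support of $\mu$. With $p_\gamma$ the $\mu$-mean of $P_\gamma$, put
\[
H_\infty^2(\gamma,\gamma')=\E h^2(p_\gamma,p_{\gamma'}),\qquad\bar H_\infty^2(\gamma,\gamma')=\E h^2(P_\gamma,P_{\gamma'}).
\]
In the \emph{ideal experiment} with truth $\gamma$, each example has its own independent copy of $\mu$. Its token is drawn from $p_\gamma$, and each query for that example returns a fresh draw from $\mu$.

\begin{lemma}[Reduction]\label{lem:reduce}
Fix $n$, one of the three classes of estimators, and finitely many pairs of an environment and a truth. For $N$-query estimators, let all pairs share one environment. Suppose every estimator in the class misses the truth with probability at least $\pi$ in one of these ideal experiments. Then, for each $\varepsilon>0$, every estimator in the class misses the true index with probability at least $\pi-\varepsilon$ on some well-specified problem. This problem satisfies Assumption~\ref{ass:kappa}, and all its distances $H^2,\bar H^2$ are within $\varepsilon$ of $H^2_\infty,\bar H^2_\infty$ for one of the environments.
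\end{lemma}

\begin{proof}
Let $S$ be uniform on $G$ prefixes, and divide $\mathbb R^r$ into $G$ cells of equal Gaussian mass. Give each prefix $s$ an independent copy $\mu_s$. On each cell, set $(P_\gamma(\cdot|s,w))_\gamma$ equal to an independent draw from $\mu_s$. This random problem satisfies Assumption~\ref{ass:kappa}. It has the form of Section~\ref{sec:method}, with a softmax base model and a piecewise constant $T_\beta$.

Let $G\to\infty$. The marginal $p_\gamma(\cdot|s)$ is an average of $G$ draws, so its expected total variation distance from the $\mu_s$-mean is at most $\sqrt{V/G}$. Thus $H^2$ and $\bar H^2$ converge in probability to $H_\infty^2$ and $\bar H_\infty^2$. Moreover, drawing each $X_i$ from the $\mu_{S_i}$-mean changes the joint law of problem and sample by $o(1)$. With probability $1-o(1)$ the training prefixes are distinct, and prior draws for the same prefix fall in distinct cells.

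After these changes, a query to a new cell of a training prefix returns a fresh draw, and a repeated cell returns nothing new. An $N$-query estimator can simulate for itself the answers at all other prefixes. The estimator therefore becomes an ideal estimator of the same class, with prefixes and latent vectors acting as external randomness. Averaging over the random problem gives the claim for large $G$.
\end{proof}

In the remaining lemmas and in the proofs of Theorems~\ref{thm:score} and \ref{thm:two}(i), put
\[
b=\sqrt\kappa,\qquad\epsilon=\zeta/5,\qquad J=\lfloor(1-\epsilon)\log_bV\rfloor,\qquad v=V-1.
\]
There, constants may depend on $K,\kappa,\zeta$ but not on $V$, and limits are taken as $V\to\infty$.

A \emph{token law} $\Pi$ is a finitely supported distribution over finitely supported laws $\mu$ of a positive pair $(P,Q)$. Write $p,q$ for the $\mu$-means and $L$ for the largest value that either coordinate can take. Call $\Pi$ \emph{admissible} if each coordinate varies by at most a factor $\kappa$ under each $\mu$ and, for constants $C_0,c_0>0$,
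\[
\E_\Pi L\le C_0,\qquad L\le C_0V^{1-\epsilon},\qquad\E_\Pi(\sqrt p-\sqrt q)^2\ge c_0.
\]
Put $c_1=(1-1/\kappa)/(2\kappa)$ and $c_V=c_1/(2C_0v)$. Draw $\mu_1,\dots,\mu_v$ independently from $\Pi$. A query draws independent pairs $(P_x,Q_x)\sim\mu_x$. The two models give token $x\in\{1,\dots,v\}$ the probabilities $c_VP_x$ and $c_VQ_x$, and give the remaining mass to token $0$. On the \emph{overflow} event $\{c_V\sum_xL_x>c_1\}$, both models are made uniform instead.

\begin{lemma}[From tokens to a vocabulary]\label{lem:embed}
If $\Pi$ is admissible, this construction is an environment. Overflow has probability at most $\exp(-V^\epsilon/6)$, and $H_\infty^2\ge c>0$ for large $V$.
\end{lemma}

\begin{proof}
Off overflow, token $0$ has probability in $[1-c_1,1]\subset[1/\kappa,1]$. Overflow means $\sum_xL_x>2C_0v$, which by Chernoff's bound has probability at most $\exp\{-v/(3V^{1-\epsilon})\}$. Summing over the tokens $x\ge1$ gives $H_\infty^2\ge c_Vvc_0-o(1)$, and $c_Vv$ is a constant.
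\end{proof}

The \emph{linearized law} of one example ignores the overflow correction. The queries return the pairs $(P_x,Q_x)$. If the first model is true, the token $X=x\ge1$ has weight $c_Vp_x$ and $X=0$ has weight $1-c_V\sum_xp_x$. If the second is true, $q$ replaces $p$. This is a signed measure, and its weights have absolute sum $O(V)$. It therefore differs from the ideal law by $o(V^{-2})$ in total variation norm. We call changes of this size \emph{negligible}. Since $n\le V^2$, a negligible change between two probability laws alters the law of $n$ examples by $o(1)$.

Say that a pair $(u,u')$ satisfies $\mathrm{PI}(C)$ if
\[
\Var f(u)\le C\,\E\{f(u)-f'(u')\}^2\quad\text{for all functions }f,f'.
\]
Minimizing over $f'$ shows that this is equivalent to $\varrho^2\le1-1/C$, where $\varrho$ is the maximal correlation of $u$ and $u'$. We need two properties.
\begin{itemize}[leftmargin=0.5cm]
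\item For independent pairs $(u_i,u_i')$, the maximal correlation between $(u_i)_i$ and $(u_i')_i$ is the largest of the individual ones \citep{Witsenhausen1975}. So $\mathrm{PI}(C)$ is preserved under products.
\item Reweighting by a density whose maximum is at most twice its minimum turns $\mathrm{PI}(C)$ into $\mathrm{PI}(2C)$. This follows from $\Var f=\min_t\E(f-t)^2$, as in \citet{Holley1987}.
\end{itemize}

\begin{lemma}[A ladder has bounded correlation]\label{lem:ladder}
Let $\mathcal U_0,\dots,\mathcal U_J$ be nonempty sets of size at most $2^K$, not necessarily disjoint. Put $E_0=\mathcal U_0\times\mathcal U_0$ and $E_j=(\mathcal U_j\times\mathcal U_{j-1})\cup(\mathcal U_{j-1}\times\mathcal U_j)$ for $j\ge1$. Suppose the mass function of $(u,u')$ lies between two positive constants times $\sum_j\vartheta^j\mathbf 1_{E_j}$, where $\vartheta\in(0,1)$. Then $\mathrm{PI}(C)$ holds with $C$ independent of $J$.
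\end{lemma}

\begin{proof}
Let $e_j=\max_{E_j}|f(u)-f'(u')|$, so that $\E(f-f')^2\ge c\sum_j\vartheta^je_j^2$. Fix $u_0\in\mathcal U_0$. By induction on $j$, both $|f-f(u_0)|$ and $|f'-f(u_0)|$ are at most $2\sum_{i\le j}e_i$ on $\mathcal U_j$. Young's convolution inequality then gives
\[
\Var f(u)\le C\sum_j\vartheta^j\Big(\sum_{i\le j}e_i\Big)^2\le\frac C{(1-\sqrt\vartheta)^2}\sum_j\vartheta^je_j^2.\qedhere
\]
\end{proof}

For the last lemma, let $\mathcal Z=\{1,b,b^2\}^2$. For $z=(P,Q)\in\mathcal Z$, put $d(z)=P-Q$. For a law $\mu$ on $\mathcal Z$, put $d=p-q$.

\begin{lemma}[What two draws cannot see]\label{lem:cone}
Let $\sigma$ be a symmetric signed measure on $\mathcal Z^2$ with $\int d(z_1)\,\mathrm d\sigma>0$ and $\int d(z_1)d(z_2)\,\mathrm d\sigma=0$. Then there are finitely supported nonnegative measures $\Pi^\pm$ on the laws on $\mathcal Z$ such that
\begin{equation}\label{eq:cone}
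\int\mu^{\otimes2}\,\mathrm d\Pi^+=\int\mu^{\otimes2}\,\mathrm d\Pi^-,\qquad
\int p\,\mu^{\otimes2}\,\mathrm d\Pi^+-\int q\,\mu^{\otimes2}\,\mathrm d\Pi^-=\sigma.
\end{equation}
Both $\Pi^+$ and $\Pi^-$ charge a law with $p\ne q$.
\end{lemma}

\begin{proof}
We must show that $(0,\sigma)$ lies in the convex cone generated by the pairs $(\mu^{\otimes2},p\mu^{\otimes2})$ and $-(\mu^{\otimes2},q\mu^{\otimes2})$. Suppose it does not. In finite dimension there is then a nonzero linear functional that is nonnegative on the cone and nonpositive at $(0,\sigma)$. Write it as
\[
(\sigma',\sigma'')\mapsto\int f_1\,\mathrm d\sigma''-\int f_0\,\mathrm d\sigma',
\]
with symmetric kernels $f_0,f_1$. Identify each kernel with the function $\mu\mapsto\int f_i\,\mathrm d\mu^{\otimes2}$. This is a polynomial of degree at most two on the affine hull of the simplex, and it determines the kernel. Nonnegativity on the cone says that, on the simplex,
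\[
qf_1\le f_0\le pf_1.
\]
In particular $df_1\ge0$. The hyperplane $\{d=0\}$ meets the relative interior of the simplex, so $f_1$ vanishes on it, and then so does $f_0$. Thus $f_i=d\,l_i$ with $l_i$ affine.

Next, $d(pl_1-l_0)\ge0$ forces $pl_1=l_0$ on the hyperplane. There $p$ is a nonconstant affine function, so $l_1$ is constant. Consequently, for some real $\beta_0,\beta_1,\beta_2$,
\[
f_1=\beta_0d+\beta_1d^2,\qquad f_0=\beta_0d\,\frac{p+q}2+\beta_2d^2.
\]
The two inequalities become
\[
d^2(\beta_0/2+\beta_1p-\beta_2)\ge0,\qquad d^2(\beta_0/2-\beta_1q+\beta_2)\ge0.
\]
Let $\mu$ tend to the point mass at $(t,t)$ through laws with $d\ne0$. This gives $|\beta_1t-\beta_2|\le\beta_0/2$ for $t=1$ and $t=b$. As the functional is nonzero, $\beta_0>0$. Its value at $(0,\sigma)$ is then $\beta_0\int d(z_1)\,\mathrm d\sigma>0$, a contradiction.

For the last claim, the first identity in \eqref{eq:cone} gives $\int d^2\,\mathrm d\Pi^+=\int d^2\,\mathrm d\Pi^-$. If both were zero, the second identity would give $\int d(z_1)\,\mathrm d\sigma=0$.
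\end{proof}

\subsection{Proofs of theorems and propositions}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $\gamma^\circ$ attain $A$, and fix any $\gamma$. Apply Lemma~\ref{lem:moments} with $p=p_{\gamma^\circ}$ and $q=p_\gamma$. Abbreviate $\phi=\phi(\gamma^\circ,\gamma)$ and $H^2=H^2(\gamma^\circ,\gamma)$. Let $g_*$ and $v_*$ be the uniform upper bounds on $g$ and $\E a^2$ that the lemma provides, and put $e=\sqrt{p^*}-\sqrt p$.

Conditionally on $S$,
\[
\E\phi=\sum_x(\E a)\Big(p^*-\frac m2\Big)=\frac12\sum_xg\delta+\sum_x(\E a)(p^*-p).
\]
We have $|p^*-p|\le e^2+2\sqrt p\,|e|$, $|\E a|\le g$ and $|\E a|\sqrt p\le g\sqrt\delta$. Hence each term of the last sum is at most $g\delta/4+5ge^2$ in absolute value. Next, by Jensen's inequality and $p^*\le2p+2e^2$, still conditionally on $S$,
\[
\E\phi^2\le\sum_x(2p^*+m)\E a^2\le5\sum_xm\,\E a^2+4v_*\sum_xe^2.
\]
Averaging over $S$ yields
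\begin{equation}\label{eq:meanvar}
\E\phi\ge\frac{H^2}4-5g_*A,\qquad\E\phi^2\le5\,\E_S\sum_xm\,\E a^2+4v_*A.
\end{equation}

By Chebyshev's inequality, a block average is farther than $(8B\,\E\phi^2/n)^{1/2}$ from $\E\phi$ with probability at most $1/4$. By Hoeffding's inequality, the median is that far with probability at most $e^{-B/8}\le\alpha/|\Gamma|$. So, with probability at least $1-\alpha$,
\[
\hat\phi(\gamma^\circ,\gamma)\ge\E\phi-(8B\,\E\phi^2/n)^{1/2}\quad\text{for all }\gamma.
\]

In case (i), $g_*\lesssim1+\kappa/K$, and Lemma~\ref{lem:moments} with Assumption~\ref{ass:latent} gives
\[
\E\phi^2\lesssim(1+\tau\Lambda)H^2+\tau\rho+(1+\kappa/K)^2A.
\]
In case (ii), $g_*\le e^{3\lambda^2/2}$ and $\E\phi^2\lesssim e^{3\lambda^2}H^2+e^{5\lambda^2}(K^{-1}+A)$. In either case, \eqref{eq:meanvar} and the inequality $2\sqrt{xy}\le x+y$ give
\[
\hat\phi(\gamma^\circ,\gamma)\ge\tfrac18H^2(\gamma^\circ,\gamma)-\mathcal E\quad\text{for all }\gamma,
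\]
where $\mathcal E$ is an absolute constant times the claimed bound.

In particular $\min_\gamma\hat\phi(\gamma^\circ,\gamma)\ge-\mathcal E$. The definition of $\hat\gamma$ then implies $\hat\phi(\hat\gamma,\gamma^\circ)\ge-\mathcal E$. Since $B$ is odd, $\hat\phi$ is antisymmetric, so $\hat\phi(\gamma^\circ,\hat\gamma)\le\mathcal E$. Thus $H^2(\gamma^\circ,\hat\gamma)\le16\mathcal E$, and the triangle inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
\emph{Upper bounds.}
Since $H^2\le2$, we may assume that $t$ and $D/n$ are smaller than a small absolute constant. Apply Theorem~\ref{thm:upper} with $\alpha=0.1$, so that $B\asymp D$, once with $(\Lambda,\rho)$ and once with $(1,2)$. This gives \eqref{eq:rate} for $K$-draw estimators.

Now take a budget $N$. If $N\ge n\lceil\kappa\rceil$, use $K=\lfloor N/n\rfloor$, for which $\tau D/n\le4\kappa D/N$. Otherwise use $K=\lceil\kappa\rceil$ on $n'=\lfloor N/K\rfloor$ examples. Then $\tau\le2$ and $D/n'\lesssim t\le\min(\sqrt t,\Lambda t)$. Both cases give \eqref{eq:rate}.

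\emph{A testing bound.}
Let $\P_\gamma$ be the law of the observations in an ideal experiment with truth $\gamma$. Suppose some law $\Q$ satisfies
\begin{equation}\label{eq:KL}
\KL(\P_\gamma\|\Q)\le D/5\quad\text{for all }\gamma.
\end{equation}
Choose $\gamma$ with $\Q(\hat\gamma=\gamma)\le e^{-D}$. If $\P_\gamma(\hat\gamma=\gamma)\ge0.85$, data processing would give $\KL(\P_\gamma\|\Q)\ge0.85D-0.43>D/5$. Hence the estimator misses some truth with probability at least $0.15$. By Lemma~\ref{lem:reduce}, the minimax error is then at least $\min_{\gamma\ne\gamma'}H_\infty^2$, provided that $\bar H_\infty^2<\Lambda H_\infty^2+\rho$ for all distinct pairs.

\emph{The term $D/n$.}
Let the tokens be $y=\pm1$ and let $P_\gamma(y)=(1+\delta y\xi_\gamma)/2$. The $\xi_\gamma$ are independent fair signs, fixed for each example, and $\delta^2=\min\{1/4,D/(5n)\}$. Then $\bar H_\infty^2=H_\infty^2\ge\delta^2/2$. Let $\Q$ make the token a fair sign independent of everything else. Even with all $\xi_\gamma$ revealed, $\KL(\P_\gamma\|\Q)\le n\delta^2\le D/5$. So the minimax error is $\gtrsim\min(1,D/n)$.

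\emph{The main environment.}
Let $M=\lfloor(\kappa-1)/2\rfloor\ge\kappa/5$ and $\delta,\eta\in(0,1]$. The tokens are pairs $(j,y)$ of a site $j\le M$ and a sign $y$. The environment consists of a vector $\nu\sim\mathrm{Dirichlet}(K/M,\dots,K/M)$ and independent fair signs $\xi_{\gamma j}$. For $N$-query estimators, take $K=1$ in this definition. A draw has a site $I$ and signs $(R_\gamma)_\gamma$, and is of one of two equally likely kinds.
\begin{itemize}[leftmargin=0.5cm]
\item \emph{Signal:} $I$ is uniform, and the $R_\gamma$ are independent with means $\eta\xi_{\gamma I}$.
\item \emph{Mask:} $I\sim\nu$, and the $R_\gamma$ are independent and fair.
\end{itemize}
Set
\[
P_\gamma(j,y)=\frac1{4M}+\frac{\mathbf 1\{j=I\}(1+\delta yR_\gamma)}4,\quad\text{so that}\quad
p_\gamma(j,y)=\frac{3+M\nu_j+\delta\eta y\xi_{\gamma j}}{8M}.
\]
Each entry varies by at most a factor $1+2M\le\kappa$. For $\gamma\ne\gamma'$, Jensen's inequality gives
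\[
\E\Delta(p_\gamma,p_{\gamma'})=\frac{\delta^2\eta^2}4\,\E\frac1{3+M\nu_1}\ge\frac{\delta^2\eta^2}{16},
\]
and direct calculation gives $\E\Delta(P_\gamma,P_{\gamma'})\le\delta^2/2$. Thus
\begin{equation}\label{eq:dist}
H_\infty^2\ge\delta^2\eta^2/32,\qquad\bar H_\infty^2\le\delta^2/2.
\end{equation}
Let $\Q$ be the experiment in which the observed token has law $(3+M\nu_j)/(8M)$ instead, so that its sign is fair. We show that, for both classes of estimators,
\begin{equation}\label{eq:KLmain}
\KL(\P_\gamma\|\Q)\le88\,\delta^2\eta^4D/t.
\end{equation}

\emph{Proof of \eqref{eq:KLmain} for $K$ draws.}
Consider one example. Reveal the sites and signs of all $K$ draws, and call this information $\mathcal G$. Its law is the same under $\P_\gamma$ and $\Q$. Put $\hat\nu_j=\E[\nu_j|\mathcal G]$ and $\hat\xi_j=\E[\xi_{\gamma j}|\mathcal G]$. The $\chi^2$-divergence between the two conditional laws of the token is
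\begin{equation}\label{eq:chi}
\frac{\delta^2\eta^2}{4M}\sum_j\frac{\hat\xi_j^2}{3+M\hat\nu_j}.
\end{equation}

We first show that $\hat\nu_j\ge1/(6K)$ if exactly one draw lands on site $j$. Condition also on the kinds of the other draws, and let $N'\le K-1$ of them be masks. No other draw carries information on $(\xi_{\gamma j})_\gamma$, so the sign vector of this draw is uniform for either kind. Its odds of being a mask are therefore
\[
\frac{K/M}{K+N'}\Big/\frac1M\ \ge\ \frac12,
\]
so it is a mask with probability at least $1/3$. In that case the posterior mean of $\nu_j$ is $(K/M+1)/(K+N'+1)\ge1/(2K)$, which proves the claim. Hence $1/(3+M\hat\nu_j)\le\omega_j$, where $\omega_j=\min(1/3,6K/M)$ at sites hit exactly once and $\omega_j=1/3$ elsewhere. The $\omega_j$ depend only on the sites.

Now reveal the kinds as well. Let $\tilde\xi_j$ be the resulting posterior mean of $\xi_{\gamma j}$, and let $N_j$ be the number of signal draws at site $j$. Let $F_\pm$ be the laws of $N_j$ independent signs with mean $\pm\eta$. Then
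\[
\E[\tilde\xi_j^2\mid\text{sites, kinds}]=\tfrac12\Delta(F_+,F_-)\le h^2(F_+,F_-)\le2\eta^2N_j.
\]
A draw is a signal with probability $1/2$, and then it shares its site with another draw with probability at most $K/M$. By Jensen's inequality,
\[
\E\sum_j\omega_j\hat\xi_j^2\le2\eta^2\,\E\sum_j\omega_jN_j\le\eta^2K\min\Big(\frac13,\frac{7K}M\Big).
\]
So the expectation of \eqref{eq:chi} is at most $44\,\delta^2\eta^4\min(K/\kappa,K^2/\kappa^2)\le88\,\delta^2\eta^4/\tau$. Summing over the $n$ examples gives \eqref{eq:KLmain}.

\emph{Proof of \eqref{eq:KLmain} for $N$ queries.}
Reveal every $\nu$, and reveal the kind, site and signs of each draw. The vectors $\nu$ and the observed tokens have the same joint law under $\P_\gamma$ and $\Q$. Given these, all the signs $\xi$ are independent, and under $\Q$ they are fair. Under $\P_\gamma$ the only change is that, in an example with token $(j,y)$, the sign $\xi_{\gamma j}$ has mean $\theta=\delta\eta y/(3+M\nu_j)$. Note that $|\theta|\le\delta\eta/3\le1/3$.

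The conditional laws of the next answer thus differ only if it is a signal draw at the observed site. That has probability $1/(2M)$, and then only $R_\gamma$ is affected. If $x$ is the current posterior mean of $\xi_{\gamma j}$ under $\Q$, the posterior mean under $\P_\gamma$ is $x'=(x+\theta)/(1+\theta x)$. Hence $|x'-x|\le\delta\eta(1-x^2)/2$. The $\chi^2$-divergence between the two laws of $R_\gamma$ is
\[
\frac{\eta^2(x'-x)^2}{1-\eta^2x^2}\le\frac{\delta^2\eta^4}4,
\]
and it is zero if $|x|=1$. The chain rule gives $\KL(\P_\gamma\|\Q)\le N\delta^2\eta^4/(8M)\le\delta^2\eta^4D/t$.

\emph{Choice of $\delta$ and $\eta$.}
Put $t'=t/440$. By \eqref{eq:KLmain}, condition \eqref{eq:KL} holds if $\delta^2\eta^4\le t'$. By \eqref{eq:dist}, $\bar H_\infty^2<\Lambda H_\infty^2+\rho$ holds if $\eta^2\ge32/\Lambda$ or $\delta^2\le\rho$. The minimax error is then at least $\delta^2\eta^2/32$.

First take $\eta^2=\max\{32/\Lambda,\min(1,\sqrt{t'})\}$ and $\delta^2=\min(1,t'/\eta^4)$. This gives a lower bound of order $\min(1,\sqrt t,\Lambda t)$. If $t'>\rho/2$, then $\sqrt{\rho t}\lesssim\Lambda t$ and nothing more is needed. If $t'\le\rho/2$, also take $\delta^2=\rho/2$ and $\eta^4=2t'/\rho$, which gives a lower bound of order $\sqrt{\rho t}$. Together with the term $D/n$, these bounds yield \eqref{eq:rate}.
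\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:score}]
\emph{Step 1: the token law.}
For $j\ge0$ and $t\in(b^j,b^{j+2})$, let $\mu_{j,t}$ be the law on $\{b^j,b^{j+2}\}$ with mean $t$. Put $F_j(t)=\mu_{j,t}^{\otimes(K+1)}$. Each atom of $F_j(t)$ has a mass that is a polynomial in $t/b^j$ of degree $K+1$, with coefficients independent of $j$. We use these polynomials to define $F_j(t)$ for all real $t$.

Let $t_0=(1+b^2)/2$ and $t_\pm=t_0\pm(b^2-1)/4$, and define the second difference
\[
\sD f=\tfrac12\{f(t_+)+f(t_-)\}-f(t_0).
\]
For a fixed polynomial $f$, Taylor's theorem gives
\begin{equation}\label{eq:second}
|\sD f(\cdot/b^j)|\le C_fb^{-2j}.
\end{equation}
Fix distinct $s_1,\dots,s_{K+2}\in(1,b)$ and put $t_{jl}=b^js_l$. By Lagrange interpolation, there are numbers $\sigma_{jl}$ such that
\begin{equation}\label{eq:lagrange}
\sum_l\sigma_{jl}f(t_{jl})=\sD f\quad\text{for all polynomials $f$ of degree at most }K+1.
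\end{equation}
Applying \eqref{eq:second} to the Lagrange basis gives $|\sigma_{jl}|\le C_1b^{-2j}$. Put $\pi_j=C_1b^{-(1+\epsilon)j}$, so that $\pi_j\ge|\sigma_{jl}|$.

Define $\Pi$ by the following table, where $1\le j\le J$ and $1\le l\le K+2$. In each row $P$ and $Q$ are independent. The weights are divided by their sum $Z$, which is bounded above and below by constants.
\[
\begin{array}{ccc}
\text{weight}&\text{law of }P&\text{law of }Q\\ \hline
1/2&\mu_{0,t_+}&\mu_{0,t_0}\\
1/2&\mu_{0,t_-}&\mu_{0,t_0}\\
\pi_j+\sigma_{jl}/2&\mu_{j,t_{jl}}&\mu_{j-1,t_{jl}}\\
\pi_j-\sigma_{jl}/2&\mu_{j-1,t_{jl}}&\mu_{j,t_{jl}}
\end{array}
\]
Every law in the table gives each of its two atoms a probability bounded below by a constant. The token law is admissible: $\E L\le C\sum_jb^{-\epsilon j}$, $L\le b^{J+2}$, and the first two rows have $p\ne q$.

In the environment of Lemma~\ref{lem:embed}, the model built from $P$ will be the true one. We consider both ways of labeling the two models. For one example, let $U=(P_{xi})_{x\le v,\,i\le K}$ collect the draws of the true model, and let $U'=(Q_{xi})_{x\le v,\,i\le K}$ collect those of the false one. Bold letters denote the collections over all $n$ examples.

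\emph{Step 2: separately, the models look alike.}
Let $\nu$ and $\nu'$ be the laws, averaged over $\Pi$, of $K+1$ draws of $P$ and of $Q$ at one token. By \eqref{eq:lagrange}, their difference telescopes:
\[
Z(\nu-\nu')=\sD F_0+\sum_{j=1}^J\sum_l\sigma_{jl}(F_j-F_{j-1})(t_{jl})=\sD F_0+\sum_{j=1}^J(\sD F_j-\sD F_{j-1})=\sD F_J.
\]
This measure is supported on $\{b^J,b^{J+2}\}^{K+1}$. There $\nu\ge c\pi_J$ and, by \eqref{eq:second}, $|\sD F_J|\le Cb^{-2J}$. Hence
\begin{equation}\label{eq:close}
h^2(\nu,\nu')\le Cb^{-(3-\epsilon)J}\le CV^{-3+4\epsilon}.
\end{equation}

Under the linearized law, $(X,U)$ can be generated as follows. Sample $K+1$ draws at each token from $\nu$, and keep the first $K$ as $U$. Give $X=x\ge1$ weight $c_V$ times the last draw at $x$, and give the remaining weight to $X=0$.

The same recipe applied to $\nu'$ generates $(X,U')$. Indeed, the weights are affine in the $p_x$, and under $\Pi$ the conditional mean of $p$ given the law of $Q$ is $q$. This is clear in the last two rows, where $p=q$, and in the first two it holds because $(t_++t_-)/2=t_0$.

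Modify the recipe by setting $X=0$ whenever the remaining weight is negative. This happens only on overflow, so the change is negligible, and it makes the recipe a Markov kernel. By \eqref{eq:close} and $n\le V^{2-5\epsilon}$,
\begin{equation}\label{eq:TV}
\mathrm{TV}\{(\mathbf X,\mathbf U),(\mathbf X,\mathbf U')\}\le\{nv\,h^2(\nu,\nu')\}^{1/2}+o(1)=o(1).
\end{equation}

\emph{Step 3: their correlation is bounded away from one.}
In the linearized law, replace the weight of token $0$ by $\max(1-c_V\sum_xp_x,1/2)$ and renormalize. This is a negligible change and produces a probability law. We work under this law from now on, and \eqref{eq:TV} remains valid.

At one token, let $u$ and $u'$ be the $K$ draws of $P$ and of $Q$. Under $\Pi$, the pair $(u,u')$ satisfies the hypothesis of Lemma~\ref{lem:ladder} with $\mathcal U_j=\{b^j,b^{j+2}\}^K$ and $\vartheta=b^{-1-\epsilon}$. Under $\Pi$ reweighted in proportion to $p$, it does so with $\vartheta=b^{-\epsilon}$. So $\mathrm{PI}(C)$ holds in both cases.

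Given $X=x\ge1$, the tokens are independent, with token $x$ following the reweighted law and the others following $\Pi$. Given $X=0$, the product law is reweighted by a function with values in $[1/2,1]$. In either case $(U,U')$ satisfies $\mathrm{PI}(2C)$. Given $\mathbf X$, the examples are independent. Therefore the conditional maximal correlation of $\mathbf U$ and $\mathbf U'$ is at most a constant $\varrho<1$, for every value of $\mathbf X$.

\emph{Step 4: every score errs.}
Condition on $\mathbf X$ and on the external randomness. Each score $\Phi_1,\Phi_2$ is then a function of one model's draws. Define it arbitrarily on arrays that do not correspond to probability vectors. We may assume that ties go to model $1$. If the true model has label $1$, the estimator errs when $\Phi_1(\mathbf U)<\Phi_2(\mathbf U')$. If it has label $2$, the estimator errs when $\Phi_1(\mathbf U')\ge\Phi_2(\mathbf U)$.

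Let $m_i$ be a conditional median of $\Phi_i(\mathbf U)$, and put
\[
(\mathcal A,\mathcal A')=
\begin{cases}
(\{\Phi_1\le m_1\},\{\Phi_2\ge m_2\})&\text{if }m_1<m_2,\\
(\{\Phi_2\le m_2\},\{\Phi_1\ge m_1\})&\text{if }m_1\ge m_2.
\end{cases}
\]
In each case, the event $\{\mathbf U\in\mathcal A,\ \mathbf U'\in\mathcal A'\}$ implies an error under one of the two labelings.

Let $\varepsilon(\mathbf X)$ be the total variation distance between the conditional laws of $\mathbf U$ and $\mathbf U'$. Then $\P(\mathbf U\in\mathcal A)\ge1/2$ and $\P(\mathbf U'\in\mathcal A')\ge1/2-\varepsilon(\mathbf X)$. By Step 3, the covariance of the two indicators is at least $-\varrho/4$. So the two conditional error probabilities sum to at least
\[
\frac{1-\varrho}4-\frac{\varepsilon(\mathbf X)}2.
\]
By \eqref{eq:TV}, $\E\varepsilon(\mathbf X)=o(1)$. Thus, for large $V$, one labeling has error probability at least $(1-\varrho)/10$ in the ideal experiment. Lemmas~\ref{lem:reduce} and \ref{lem:embed} complete the proof.
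\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
(i) Let $\sigma_0$ be the symmetrization of the unit point mass at $((b,1),(1,1))\in\mathcal Z^2$. Let $\sigma_j$ be its image when all coordinates are multiplied by $b^j$. Put $\vartheta=b^{\epsilon-1}\in(1/b,1)$. Lemma~\ref{lem:cone} applies to $\sigma_0$, and it applies to $\vartheta\sigma_1-\sigma_0$ because $\vartheta b>1$. Call the resulting measures $\Pi_0^\pm$ and $\Pi_1^\pm$.

Form $\Pi^\pm$ by adding three parts:
\begin{itemize}[leftmargin=0.5cm]
\item the measure $\Pi_0^\pm$;
\item for each $0\le j<J$, a copy of $\Pi_1^\pm$ with all coordinates multiplied by $b^j$ and all weights multiplied by $(\vartheta/b)^j$;
\item weight $b^{-J}$ on the uniform law on $\{b^J,b^{J+1}\}^2$, which has $p=q$.
\end{itemize}
The first identity in \eqref{eq:cone} holds for each part, so $\Pi^+$ and $\Pi^-$ have the same total mass $Z\asymp1$. Divide both by $Z$. They are admissible with common constants: $\E L\le C(1+\sum_j\vartheta^j)$, $L\le b^{J+1}$, and $\Pi_0^\pm$ charge a law with $p\ne q$. Define
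\[
\nu_0=\int\mu^{\otimes2}\,\mathrm d\Pi^+=\int\mu^{\otimes2}\,\mathrm d\Pi^-,\qquad
\nu^+=\int p\,\mu^{\otimes2}\,\mathrm d\Pi^+,\qquad\nu^-=\int q\,\mu^{\otimes2}\,\mathrm d\Pi^-.
\]
Multiplying the coordinates by $b^j$ multiplies $p$ and $q$ by $b^j$. Hence
\[
Z(\nu^+-\nu^-)=\sigma_0+\sum_{j<J}\vartheta^j(\vartheta\sigma_{j+1}-\sigma_j)=\vartheta^J\sigma_J.
\]
The third part ensures that $\nu^+\ge c$ on the support of $\sigma_J$. Therefore
\begin{equation}\label{eq:twoclose}
\sum_u\frac{\{\nu^+(u)-\nu^-(u)\}^2}{\nu^+(u)}\le C\vartheta^{2J}\le CV^{-2+4\epsilon}.
\end{equation}

Compare the environment built from $\Pi^+$, with the first model true, to the one built from $\Pi^-$, with the second model true. Under both linearized laws, the two draws $u_x$ at the tokens $x\ge1$ are independent across $x$ with law $\nu_0$. Given the draws, $X=x\ge1$ has weight
\[
y_x^\pm=c_V\,\nu^\pm(u_x)/\nu_0(u_x).
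\]
Every $\mu$ in either token law is supported on a square $[l,\kappa l]^2$. The ratio $\nu^\pm(u_x)/\nu_0(u_x)$ is a posterior mean of $p$ or $q$, so it is at most $\kappa$ times any coordinate of $u_x$, and hence at most $\kappa L_x$. Off overflow, both sums $\sum_{x\ge1}y_x^\pm$ are thus at most $\kappa c_1\le1/2$.

Set $X=0$ whenever one of these sums exceeds $1/2$. This is a negligible change and gives two probability laws. When neither sum exceeds $1/2$, the Cauchy--Schwarz inequality bounds the contribution of token $0$, and we obtain
\[
h^2(y^+,y^-)\le\Delta(y^+,y^-)\le2\sum_{x\ge1}\frac{(y_x^+-y_x^-)^2}{y_x^+}.
\]
The expectation of the right side is $2c_Vv$ times the left side of \eqref{eq:twoclose}. Since $n\le V^{2-5\epsilon}$, the two ideal experiments are at total variation distance $o(1)$. Any estimator therefore errs in one of them with probability at least $1/2-o(1)$. Lemmas~\ref{lem:reduce} and \ref{lem:embed} finish the proof.

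(ii) Let the tokens be $y=\pm1$ and put $\delta=(\kappa-1)/(\kappa+1)$. The true model outputs $(1+\delta yR)/2$, where $R$ is a fresh fair sign in each draw. The false model outputs $(1+\delta y\xi)/2$, where $\xi$ is a fair sign fixed for the example. Then $H_\infty^2$ is a positive constant. With one draw, $X$, $R$ and $\xi$ are independent fair signs, so exchanging the labels of the models does not change the law of the observations. Apply Lemma~\ref{lem:reduce} with $\pi=1/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:brier}]
Each summand lies in $[-1,2]$. Its mean equals a constant minus $\E_S\|p_\gamma-p^*\|_2^2$. Hoeffding's maximal inequality therefore gives $\E\,\E_S\|p_{\hat\gamma}-p^*\|_2^2\lesssim\sqrt{D/n}$. The claim follows from $h^2(p,q)\le\|p-q\|_1\le\sqrt V\|p-q\|_2$ and Jensen's inequality.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:source}]
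Let $f$ be the logistic function. At $\epsilon=0$,
\[
\partial_\beta p_\beta(1)=\E[wf'(1+\beta w)]<0,
\]
because $f'(1+\beta w)<f'(1-\beta w)$ for $w>0$. By continuity, the derivative is negative on $[1,2]$ for all small $\epsilon$.

The conditional score is $\partial_\beta\log P_\beta(x|w)=\{x-P_\beta(1|w)\}(w+\epsilon)$. Hence $\psi(\beta)=\sum_j(X-\tilde X_j)(w_j+\epsilon)$. Since $w_j$ is independent of $X$ and $\tilde X_j$, the stated mean follows. For $\epsilon>0$ it has the sign of $\beta-\beta^*$.
\end{proof}

\end{document}
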